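\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\dat}{\mathrm d}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\done}{\hfill$\square$}
\allowdisplaybreaks

\title{\LARGE\bf Optimal dynamic regret for data-driven online control\\ with noisy data and economic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online control of an unknown, possibly unstable linear system with smooth, strongly convex, time-varying costs. Nonhoff and M\"uller bounded the dynamic regret by the path length of the cost minimizers, provided that the prerecorded data are exact and every minimizer is an equilibrium. We remove both conditions and admit arbitrary disturbances, using one gradient per time step. Let $V$ bound the squared path length of the optimal trajectory in hindsight plus the energy of the measurement noise, and let $G$ bound the gradients along that trajectory. Suppose that the data error $\varepsilon$ is below a threshold independent of the horizon $T$, and that $V\ge\varepsilon^2G^2$. Then $O(\log T)$ randomly timed experiments give expected regret $O(V+G\sqrt{V\log T})$, and deterministic control gives regret $O(V+\min\{\varepsilon^2G^2T,G\sqrt{VT}\})$. Both rates are minimax optimal, the first for $T\ge\varepsilon^{-4}$. If the minimizers are equilibria of an undisturbed system, small data errors affect only the constant factor and no experiments are needed.
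\end{abstract}

\section{INTRODUCTION}

Online convex optimization (OCO) yields inexpensive controllers for problems in which each cost function becomes known only after the input has been applied. For known linear systems, the regret against the best input sequence in hindsight has been bounded by the variation of set points \cite{NM20,Kar}, of optimal steady states and bias functions \cite{Li}, and of disturbances \cite{Goel}. Other works compete with classes of policies, for known \cite{Zhao,Jiang,Xu26} or unknown \cite{Sim,Cassel} dynamics.

Closest to this paper are two works of Nonhoff and M\"uller, which replace the model by one recorded trajectory through the fundamental lemma \cite{Willems}. Theorem~2 of \cite{NM21} bounds the regret by a constant plus a multiple of the path length of the cost minimizers. It requires exact data, and every minimizer must be an equilibrium. Guarantees for noisy data and for general (economic) costs are left open there. The sequel \cite{NM22} covers economic costs and online measurement noise. However, it requires a stable, undisturbed system and exact prerecorded data, and its benchmark is the sequence of optimal steady states.

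Here we track the optimal trajectory itself, which leads to three results. First, we characterize this trajectory by a local condition on the cost gradients, which is computable from data and does not involve the disturbances. Second, we turn the condition into an algorithm whose regret is governed by the squared path length of the optimal trajectory, or by its higher-order or periodic differences. This answers both questions of \cite{NM21}, with the same excitation requirement. Third, we determine the price of inexact data through matching upper and lower bounds. For a fixed variation budget, it grows like $\sqrt T$ for deterministic controllers and like $\sqrt{\log T}$ for randomized ones. To our knowledge, these regret bounds are new.

Several tools are borrowed. Li, Chen, and Li \cite{Li} observed that, in suitable coordinates, a partial gradient of the total cost involves only a few stages, and used this with a model and cost predictions. Sums of local projections come from subspace correction methods \cite{Xu92}. Squared path lengths appear in OCO without dynamics in \cite{Zhang}. Our extrapolation filter is an internal model, as in repetitive control \cite{Stein} and online optimization \cite{Bast}. The excitation estimate adapts a classical argument \cite{Green}; see also \cite{Coulson}. One lower bound uses the van Trees method \cite{Gill}. Related $\sqrt T$ lower bounds for learning under persistent stochastic noise are given in \cite{Ziemann,Gradina}.

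Section~II fixes the setting and Section~III describes the algorithm. The regret bounds are stated in Section~IV and illustrated in Section~V. Section~VI lists open questions. The Appendix contains the proofs.

\textit{Notation:} We write $z_{[a,b]}$ for the stacked vector $(z_a,\dots,z_b)$, and $H_L(z)$ for the Hankel matrix whose columns are the length-$L$ windows of $z$. Norms of vectors and stacked signals are Euclidean, and matrix norms are induced. Online signals live on $\{0,\dots,T\}$, $T\ge2$, and vanish at negative times. The delay operator is $(qz)_t=z_{t-1}$. For a matrix $X$, $X^\dagger$ is the pseudoinverse, $\sigma^+(X)$ is the smallest positive singular value, and $\Pi_k(X)$ is the orthogonal projector onto $k$ leading left singular vectors, with ties broken arbitrarily.

\section{SETTING}

The system is
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+w_t,\\
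y_t&=Cx_t+Du_t+v_t,\qquad \tilde y_t=y_t+e_t,
\end{aligned}
\end{equation}
with $x_t\in\R^{n_x}$, $u_t\in\R^m$, $y_t\in\R^p$, $(A,B)$ controllable, and $(A,C)$ observable. The static case $n_x=0$ is allowed. The matrices, $x_0$, the disturbances $w,v$, and the measurement noise $e$ are unknown. An integer $n\ge\max\{n_x,1\}$ is known. Put $z_t=(u_t,y_t)$ and $\tilde z_t=(u_t,\tilde y_t)$. After applying $u_t$, the controller receives $\tilde y_t$ and the gradient $\tilde g_t=\nabla L_t(\tilde z_t)$ of the current cost function.

\head{Assumption 1} Each $L_t:\R^{m+p}\to\R$ is $\alpha$-strongly convex and $l$-smooth.

\smallskip
Let $z^*$ minimize $\sum_{t=0}^TL_t(z_t)$ over all trajectories of \eqref{eq:sys} with the given $x_0,w,v$. The dynamic regret is
\[
\cR=\sum_{t=0}^T\big(L_t(z_t)-L_t(z_t^*)\big).
\]
We write $g_t^*=\nabla L_t(z_t^*)$ and $\bar g=\max_t\norm{g_t^*}$. All gradient signals are set to zero after time $T$.

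A trajectory is \textit{nominal} if $w=v=0$. The nominal input-output trajectories of length $L\ge n$ form a space $\cB_L$ of dimension $mL+n_x$.

\head{Definition 1} An input $u$ is persistently exciting of order $L$ if $H_L(u)$ has full row rank.

\head{Theorem 1} (\cite{Willems}) If the input of a nominal trajectory $z^\dat$ is persistently exciting of order $L+n$, then the image of $H_L(z^\dat)$ is $\cB_L$.

\smallskip
Fix an integer $\mu\ge1$ that is at least the controllability index, for instance $\mu=n$. Put $\nu=2n+\mu+1$.

\head{Assumption 2} We are given data $\tilde z^\dat$ and a number $\varepsilon\ge0$ such that $\norm{H_\nu(\tilde z^\dat)-H_\nu(z^\dat)}\le\varepsilon$ for an unknown nominal trajectory $z^\dat$ whose input is persistently exciting of order $3n+\mu+1$.

\smallskip
\textit{Remark 1:} The hypotheses of \cite[Theorem~2]{NM21} imply ours, with $\varepsilon=0$ and $w=v=e=0$. We do not need separable or Lipschitz costs, minimizers that are equilibria, or an equilibrium for every output.

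The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on $(A,B,C,D)$, $z^\dat$, $\alpha,l,n,\mu$, and the design parameters $\gamma,F$ introduced below. In particular, $c$ does not depend on $T,\varepsilon,x_0,w,v,e$, or the probing amplitude. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{ALGORITHM}

\head{Definition 2} A \textit{loop} is a nominal input-output trajectory $(z_0,\dots,z_\mu)$ with $x_0=x_{\mu+1}=0$. The orthogonal projector onto the space of loops is denoted by $P$.

\smallskip
Adding a loop to a trajectory of \eqref{eq:sys} gives another trajectory with the same initial state and disturbances. Hence the optimal gradients are orthogonal to all loops. The next lemma provides a quantitative converse and recovers $P$ from data. Let $E$ pad a window of length $\mu+1$ with $n$ zero samples on each side, and define
\[
\cP(H)=I-\Pi_{p(\mu+1)+n_x}\big(E^\top(I-\Pi_{m\nu+n_x}(H))\big).
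\]

\head{Lemma 1} (a) If $H$ has image $\cB_\nu$, then for every $\Delta$,
\[
\norm{\cP(H+\Delta)-P}\lesssim\norm\Delta/\sigma^+(H).
\]
(b) We have $Pg^*_{[s,s+\mu]}=0$ for $0\le s\le T$. Every trajectory $z$ with the given $x_0,w,v$ and with gradients $g_t=\nabla L_t(z_t)$ satisfies
\[
\norm{z-z^*}^2\lesssim\sum_{s=0}^T\norm{Pg_{[s,s+\mu]}}^2.
\]

\textit{Offline computations.} Let $\tilde H=H_\nu(\tilde z^\dat)$. If $2\varepsilon<\sigma^+(H_\nu(z^\dat))$, exactly $m\nu+n_x$ singular values of $\tilde H$ exceed $\varepsilon$, which determines $n_x$. Set $P^\dat=\cP(\tilde H)$.

For stabilization we use the last $n$ samples as a state, compare \cite{DPT}. Let $Z_-$ and $Z_+$ consist of block rows $1,\dots,n$ and $2,\dots,n+1$ of $\tilde H$. Let $U$ be the input part of block row $n+1$. Set
\begin{equation}\label{eq:AB}
[\hat{\mathbf A}\ \ \hat{\mathbf B}]=Z_+\big(\Pi_{m(n+1)+n_x}(Z)Z\big)^\dagger,\quad Z=\begin{bmatrix}Z_-\\U\end{bmatrix}.
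\end{equation}
Let $K$ be the linear quadratic regulator gain of this pair for identity weights, with $\hat{\mathbf A}+\hat{\mathbf B}K$ Schur stable. The Appendix shows that $K$ exists for small $\varepsilon$. For any signal $z$ with input part $z^u$, define
\[
(\cX z)_t=z_t^u-Kz_{[t-n,t-1]}.
\]

\textit{Online computations.} Choose a step size $\gamma$ and a scalar polynomial $F=\sum_{k\ge d}f_kq^k$ with delay $d\ge\mu+1$. Put $\norm F_1=\sum_k|f_k|$. The basic choice is $F=q^d$.

\medskip
\noindent\fbox{\parbox{.95\linewidth}{
\underline{Algorithm 1: Gradient Steps Along Loops}

\smallskip
At time $t$, let $s=t-\mu-1$. If $s\ge0$, compute
\begin{align}
\beta_s&=\hat P_s\,\tilde g_{[s,s+\mu]},\label{eq:beta}\\
\hat z_s&=\tilde z_s-\gamma\textstyle\sum_{k=0}^{\mu}(\beta_{s-k})_k,\label{eq:step}
\end{align}
where $(\cdot)_k$ is sample $k\in\{0,\dots,\mu\}$ of a window. For every $t$, set $r_t=(F\hat z)_t$ and apply
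\begin{equation}\label{eq:input}
u_t=r_t^u+K(\tilde z-r)_{[t-n,t-1]}+u_t^{\rm p}.
\end{equation}
}}
\medskip

Here $\hat P_s$ is an estimate of $P$ and $u^{\rm p}$ is a probing input. Equations \eqref{eq:beta}--\eqref{eq:step} improve the recent past by a gradient step on the total cost. The filter $F$ extrapolates the result to a reference $r$, which is tracked in \eqref{eq:input}. \textit{Without probing}, we take $\hat P_s=P^\dat$ and $u^{\rm p}=0$.

\textit{Probing.} Let $\ell=\nu+n(m+p)$ and $M=m\ell^2$. Require $d\ge M+\mu$ and fix an amplitude $a>0$. Divide time into blocks $I_j=[jM,(j+1)M-1]$. Group the blocks into consecutive epochs $k=0,1,\dots$ of $N_k$ blocks each. \textit{Dense probing} uses $N_k=1$ and \textit{sparse probing} uses $N_k=2^k$. In each epoch one block is drawn uniformly for an experiment, and $u^{\rm p}=0$ on the others. Dense probing is therefore deterministic.

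For an $\R^m$-valued signal $\xi$, let $\mat(\xi)\in\R^{m\ell\times m\ell}$ have as columns the $m\ell$ consecutive length-$\ell$ segments of $\xi$ on the selected block. Since $d\ge M+\mu$, the signal $\xi^0=(1-F)\cX r-Fu^{\rm p}$ is known on the entire block when the block begins. Take a singular value decomposition $\mat(\xi^0)=O_1\Sigma O_2^\top$ and choose
\begin{equation}\label{eq:probe}
\mat(u^{\rm p})=aO_1O_2^\top.
\end{equation}
After the selected block $I_j$, compute
\begin{equation}\label{eq:Pnew}
P'=\cP\big(H_\nu(((1-F)\tilde z)_{I_j})\big).
\end{equation}
For all $s$ in the next epoch, use $\hat P_s=P'$ if $\norm{P'-P^\dat}\le\sqrt\varepsilon$, and $\hat P_s=P^\dat$ otherwise. In epoch $0$, use $P^\dat$.

In every variant, the computation per time step is bounded independently of $T$.

\section{REGRET ANALYSIS}

We measure the difficulty of an instance by
\[
V_F=\norm{(1-F)z^*}^2+\norm e^2.
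\]
For $F=q^d$, the first term is at most $d^2$ times the squared path length $\sum_{t=0}^T\norm{z_t^*-z_{t-1}^*}^2$, where $z_{-1}^*=0$.

\head{Theorem 2} Let Assumptions 1 and 2 hold, and let $0<\gamma\le1/(l(\mu+1))$. There is $\eta>0$ such that every $F$ with $\norm F_1\le1+\eta$ and the delay required above has a threshold $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, Algorithm~1 satisfies

(i) without probing,
\[
\cR\lesssim V_F+\varepsilon^2\sum_{t=0}^T\norm{g_t^*}^2;
\]

(ii) with dense probing,
\[
\cR\lesssim(1+\bar g^2/a^2)V_F+\varepsilon^2\bar g^2+a^2T;
\]

(iii) with sparse probing, for every instance fixed independently of the random draws,
\[
\E\cR\lesssim(1+\bar g^2/a^2)V_F+\varepsilon^2\bar g^2+a^2\log T.
\]
The numbers $\eta,\varepsilon_0$ depend only on the quantities permitted in $\lesssim$, and $\eta$ does not depend on $F$.

\smallskip
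The initial state and the disturbances enter only through $z^*$ and $g^*$. With exact data, (i) gives $\cR\lesssim V_F$. With noisy data and bounded $\bar g$, (iii) with $a=1$ gives $O(V_F+\log T)$ without knowledge of $T$, $V_F$, or $\bar g$. Since $\cR\ge\frac\alpha2\norm{z-z^*}^2$, these are also bounds on the tracking error.

To compare with \cite{NM21}, let $\zeta_t$ minimize $L_t$ over the nominal input-output equilibria. Put $g_t^{\rm s}=\nabla L_t(\zeta_t)$, with $\zeta_{-1}=0$ and $g^{\rm s}_{T+1}=0$.

\head{Corollary 1} In Theorem 2(i), let $w=v=0$ and $F=q^d$. Then $\cR\lesssim\Xi+\norm e^2+\varepsilon^2\norm{g^{\rm s}}^2$, where
\[
\Xi=\norm{x_0}^2+\sum_{t=0}^T\big(\norm{\zeta_t-\zeta_{t-1}}^2+\norm{g^{\rm s}_{t+1}-g^{\rm s}_t}^2\big).
\]
In particular, if the unconstrained minimizer of every $L_t$ is an equilibrium, then for all $\varepsilon\le\varepsilon_0$,
\begin{equation}\label{eq:track}
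\cR\lesssim\norm{x_0}^2+\sum_{t=0}^T\norm{\zeta_t-\zeta_{t-1}}^2+\norm e^2.
\end{equation}

\textit{Remark 2:} In \cite{NM21}, $e=0$ and the costs are $\Lambda$-Lipschitz on a set containing the minimizers. Strong convexity then gives $\norm{\zeta_t-\zeta_{t-1}}\le2\Lambda/\alpha$ for $t\ge1$. Thus \eqref{eq:track} implies a bound of the form in \cite[Theorem~2]{NM21}, now with noisy data. For increments of size $T^{-1/2}$, it improves $O(\sqrt T)$ to $O(1)$. Remark~2 of \cite{NM21} indicates another way to avoid Lipschitz continuity, which restricts $l/\alpha$. Here $l/\alpha$ is arbitrary.

\textit{Remark 3:} Suppose that $A$ is Schur stable, $\varepsilon=0$, and $w=v=0$. Following the idea of \cite{NM22}, one may replace the measurements by outputs simulated from rest using \eqref{eq:AB}. Then $e_t=-CA^tx_0$, so sensor noise costs only a constant, as it does there. The regret against steady states studied in \cite{NM22} is a different quantity from $\cR$.

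Other choices of $F$ remove the cost of trends and cycles.

\head{Corollary 2} Let $T_0,k\ge1$ be integers.

(a) For each variant there is a filter $F$ admissible in Theorem~2 with $\norm{(1-F)z^*}\lesssim\norm{(1-q^{T_0})^kz^*}$.

(b) Let $L_t,w_t,v_t$ be $T_0$-periodic and $e=0$. Take $F=q^d$ with $d$ a multiple of $T_0$. As $T\to\infty$, we have $\cR=O(1)$ without probing if $\varepsilon=0$, and $\E\cR=O(\log T)$ with sparse probing and $a=1$ if $\varepsilon\le\varepsilon_0$.

\smallskip
The rates in Theorem~2 are optimal already for scalar systems. Take $n=\mu=1$ and fix an input $u^\dat$ as in Assumption~2 with $\norm{H_\nu(u^\dat)}\le1$. Consider all instances with
\[
y_t=\theta u_t+v_t,\qquad|\theta-1|\le\varepsilon,\qquad\tilde y^\dat=u^\dat,
\]
quadratic costs with identity Hessian, and
\[
\norm{(1-q)z^*}^2+\norm e^2\le V,\qquad\bar g\le G.
\]
Let $\cR_{\rm det}$ and $\cR_{\rm rand}$ be the minimax regret and minimax expected regret on this class over deterministic and randomized controllers, respectively. The controllers may know $V,G,\varepsilon,T$ and all past cost functions.

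\head{Theorem 3} There is $\varepsilon_1\in(0,1/2]$ such that, for $0<\varepsilon\le\varepsilon_1$, $G>0$, and $V\ge\varepsilon^2G^2$,
\begin{align*}
\cR_{\rm det}&\asymp V+\min\{\varepsilon^2G^2T,\ G\sqrt{VT}\},&&T\ge2,\\
\cR_{\rm rand}&\asymp V+G\sqrt{V\log T},&&T\ge\varepsilon^{-4}.
\end{align*}
The constants depend only on $u^\dat$, and Algorithm~1 attains both rates.

\section{EXAMPLES}

Two calculations show why we measure the variation of $z^*$. Both use $x_{t+1}=u_t$, $y_t=x_t$, $x_0=1$, and $e=0$.

First, let $L_t(z)=\frac12\norm{z-\zeta_t}^2$ with $\zeta_t=(1+(-1)^t)(1,1)$. This instance lies in the setting of \cite{NM21}, and the bound there is of order $T$. Each input $u_t$ with $t<T$ is pulled equally toward $0$ and $2$, so $z_t^*=(1,1)$ for $t<T$. For $F=q^d$, both $V_F$ and $\bar g$ are bounded. Theorem~2 gives regret $O(1)$ with exact data and expected regret $O(\log T)$ with noisy data.

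Second, let $L_t(u,y)=\frac12(u-s_t)^2+\frac12(y+s_t)^2$ with independent uniform signs $s_t$. Now $\zeta_t=0$ for all $t$, whereas $u_t^*=(s_t-s_{t+1})/2$ for $t<T$. A causal input $u_t$ is independent of $s_t$ and $s_{t+1}$, so
\[
\E\cR\ge\sum_{t<T}\E(u_t-u_t^*)^2\ge T/2.
\]
For economic costs, therefore, no controller admits a bound on $\cR$ in terms of the path length of the optimal steady states alone.

\section{CONCLUSIONS}

Projecting recent gradients onto loops lets a data-driven controller track the optimal trajectory in hindsight under economic costs, disturbances, and noisy data. The dependence of its regret on the variation, gradient size, data error, and horizon is minimax optimal in the ranges of Theorem~3. We have not optimized the system-dependent constants, and the threshold $\varepsilon_0$ is not explicit. A threshold that can be certified from data, and an extension to input and output constraints, remain open.

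\section*{APPENDIX}

Let $\cB$ be the space of nominal trajectories on $\{0,\dots,T\}$ with $x_0=0$. It is invariant under $q$. The feasible trajectories form the affine space $z^*+\cB$, so $g^*\perp\cB$. By the choice of $\mu$, there is a linear map $\tau$ that assigns to each state $x$ a nominal trajectory $\tau(x)$ of length $\mu$ leading from $x$ to $0$.

\subsection{Proof of Lemma 1}

(a) Let $X$ have rank $k$, and put $\Pi=\Pi_k(X)$ and $\hat\Pi=\Pi_k(X+\Delta)$. The $(k+1)$st singular value of $X+\Delta$ is at most $\norm\Delta$, so $\norm{(I-\hat\Pi)X}\le2\norm\Delta$. Orthogonal projectors of equal rank satisfy $\norm{\hat\Pi-\Pi}=\norm{(I-\hat\Pi)\Pi}$. Since $\Pi=XX^\dagger$,
\begin{equation}\label{eq:pert}
\norm{\hat\Pi-\Pi}\le2\norm\Delta/\sigma^+(X).
\end{equation}

Now let $\Pi$ project onto $\cB_\nu$. By observability, $n$ zero samples force a zero state. Hence $\beta$ is a loop if and only if $(I-\Pi)E\beta=0$. By controllability, the loops have dimension $m(\mu+1)-n_x$. Their orthogonal complement is thus the image of $E^\top(I-\Pi)$ and has dimension $p(\mu+1)+n_x$. Apply \eqref{eq:pert} first to $H$ and then to the fixed matrix $E^\top(I-\Pi)$.

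(b) For a sequence of windows $\beta_0,\dots,\beta_T$, define $(\cS\beta)_t=\sum_{k=0}^\mu(\beta_{t-k})_k$. Then
\[
(\cS^\top g)_s=g_{[s,s+\mu]},\qquad\norm\cS\le\sqrt{\mu+1}.
\]
The operator $\cG=\cS\operatorname{diag}(P,\dots,P)$ adds shifted loops, so its image lies in $\cB$.

Conversely, let $\delta\in\cB$ have states $x_s$, and set
\[
\beta_s=(\delta_s,\tau(x_{s+1}))-(\tau(x_s),0).
\]
Both terms are nominal trajectories from $x_s$ to $0$, so $\beta_s$ is a loop. The terms involving $\tau$ telescope, which gives $\cG\beta=\delta$. By observability, $x_s$ is a fixed linear function of $\delta_{[s-n,s-1]}$, and hence $\norm\beta\lesssim\norm\delta$.

It follows that $|\delta|=\min\{\norm\beta:\cG\beta=\delta\}$ is a norm on $\cB$ with
\begin{equation}\label{eq:equiv}
\sigma|\delta|\le\norm\delta\le\sqrt{\mu+1}\,|\delta|,
\end{equation}
where $\sigma>0$ depends only on the system, $n$, and $\mu$.

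Since $g^*\perp\cB$, we have $\cG^\top g^*=0$, which is the first claim. For $\delta=z-z^*$, strong convexity gives
\[
\alpha\norm\delta^2\le\langle g,\delta\rangle\le\norm{\cG^\top g}\,|\delta|\le\norm{\cG^\top g}\norm\delta/\sigma,
\]
which is the second. \done

\subsection{Proof of Theorem 2}

Put $\delta=z-z^*\in\cB$, $\bar e=\tilde z-z$, and $b=(1-F)(z^*+\bar e)$. Then $\norm b^2\lesssim V_F$. We analyze the feedback, the tracking error, and a single experiment, and then sum over the epochs. The threshold $\varepsilon_0\le1$ is decreased finitely many times along the way.

\subsubsection*{Part 1 (Stabilization)}
Let $(\mathbf A,\mathbf B)$ be given by \eqref{eq:AB} for the exact data. In this case $Z$ has image $\cB_n\times\R^m$ and rank $m(n+1)+n_x$. By observability, $Z_+$ is a left multiple of $Z$, so $Z_+Z^\dagger Z=Z_+$. By Theorem~1, along every nominal trajectory the vector $\chi_t$ of the last $n$ samples obeys
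\[
\chi_{t+1}=\mathbf A\chi_t+\mathbf Bu_t.
\]
The image of $[\mathbf A\ \mathbf B]$ lies in $\cB_n$. Every element of $\cB_n$ is steered to zero by continuing it with $\tau$ and then $n$ zero samples. Thus $(\mathbf A,\mathbf B)$ is stabilizable.

The rank-$k$ truncated pseudoinverse is continuous at matrices of rank $k$. The stabilizable pairs form an open set, on which the regulator gain for identity weights is stabilizing and continuous \cite{LR}. For small $\varepsilon_0$, therefore, $K$ exists and lies in a fixed compact set $\mathcal K$ on which $A_K=\mathbf A+\mathbf BK$ is uniformly exponentially stable.

For every $\R^m$-valued signal $\xi$, the equation $\cX\delta'=\xi$ recursively determines a unique $\delta'\in\cB$. We write $\delta'=\cN\xi$. Along $\delta'$ we have $\chi_0=0$ and $\chi_{t+1}=A_K\chi_t+\mathbf B\xi_t$. If $J$ extracts the last sample of $\chi$, then
\begin{equation}\label{eq:N}
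\cN=J(I-qA_K)^{-1}\mathbf B.
\end{equation}
Hence $\norm\cN+\norm\cX\lesssim1$, and $\cN\cX$ is the identity on $\cB$.

\subsubsection*{Part 2 (Tracking Error)}
By Lemma~1(a), $\norm{P^\dat-P}\lesssim\varepsilon$, so we may assume $\norm{P^\dat-P}\le\sqrt\varepsilon/2$. A rejected estimate satisfies $\norm{P'-P}>\sqrt\varepsilon/2$. Consequently,
\begin{equation}\label{eq:clip}
\norm{\hat P_s-P}\le2\sqrt\varepsilon,\qquad\norm{\hat P_s-P}\le\norm{P'-P},
\end{equation}
where the second inequality applies when the preceding epoch produced $P'$.

Let $W=\cG\cG^\top$ and $\hat W=\cS\operatorname{diag}(\hat P_0,\dots,\hat P_T)\cS^\top$. Up to time $T$, the algorithm reads
\[
r=F(\tilde z-\gamma\hat W\tilde g),\qquad\cX(\tilde z-r)=u^{\rm p}.
\]
The zero extension of $\tilde g$ has no effect here, because $d\ge\mu+1$. Substituting $\tilde z=z^*+\delta+\bar e$ gives
\[
\cX\delta=\cX\big(F(\delta-\gamma\hat W\tilde g)-b\big)+u^{\rm p}.
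\]
Let $g_t=\nabla L_t(z_t)$. Since $F(\delta-\gamma Wg)\in\cB$, applying $\cN$ yields
\begin{align}
\delta&=F(\delta-\gamma Wg)+\delta^{\rm r},\label{eq:fix}\\
\delta^{\rm r}&=\cN\big(u^{\rm p}-\cX b-\gamma\cX F(\hat W\tilde g-Wg)\big)\in\cB.\nonumber
\end{align}

On $(\ker\cG)^\perp$, consider $f(\beta)=\sum_tL_t(z_t^*+(\cG\beta)_t)$. By \eqref{eq:equiv}, $f$ is $\alpha\sigma^2$-strongly convex and $l(\mu+1)$-smooth. Moreover, $\nabla f(0)=0$. Set $\eta=\gamma\alpha\sigma^2\in(0,1]$. The function $\frac12\norm\beta^2-\gamma f(\beta)$ is convex and $(1-\eta)$-smooth, so
\[
\norm{\beta-\gamma\nabla f(\beta)}\le(1-\eta)\norm\beta.
\]
For $\beta=\cG^\dagger\delta$, we have $\cG(\beta-\gamma\nabla f(\beta))=\delta-\gamma Wg$. Thus $|\delta-\gamma Wg|\le(1-\eta)|\delta|$.

Because $\cG$ is causal and time-invariant, it commutes with $F$. Hence $F$ increases $|\cdot|$ by at most the factor $\norm F_1\le1+\eta$. Now \eqref{eq:fix} gives
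\[
|\delta|\le(1-\eta^2)|\delta|+|\delta^{\rm r}|,
\]
and so $\norm\delta\lesssim\norm{\delta^{\rm r}}$ by \eqref{eq:equiv}.

To bound $\delta^{\rm r}$, write
\begin{align*}
\hat W\tilde g-Wg={}&\hat W(\tilde g-g)+(\hat W-W)(g-g^*)\\
&+(\hat W-W)g^*.
\end{align*}
The first term has norm at most $(\mu+1)l\norm e$. By \eqref{eq:clip}, the second has norm at most $2(\mu+1)l\sqrt\varepsilon\norm\delta$, which can be absorbed into the left side of $\norm\delta\lesssim\norm{\delta^{\rm r}}$ for small $\varepsilon_0$. Smoothness and $g^*\perp\delta$ give $\cR\le\frac l2\norm\delta^2$. Therefore
\begin{equation}\label{eq:master}
\cR\lesssim V_F+\norm{u^{\rm p}}^2+\sum_{s=0}^T\norm{\hat P_s-P}^2\norm{g^*_{[s,s+\mu]}}^2.
\end{equation}
Taking $u^{\rm p}=0$ and $\hat P_s=P^\dat$ proves (i).

\subsubsection*{Part 3 (One Experiment)}
Consider an experiment on a block $I_j\subset[0,T]$, and let $\rho_j=\norm{b_{[jM-n,(j+1)M-1]}}$. We show that, whatever happened before the block,
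\begin{equation}\label{eq:exp}
\norm{P'-P}\lesssim\rho_j/a.
\end{equation}
The signal used in \eqref{eq:Pnew} is $\bar\delta+b$, where $\bar\delta=(1-F)\delta\in\cB$. Put $\xi=\cX\bar\delta=\xi^0+u^{\rm p}-\cX b$. By \eqref{eq:probe}, $\mat(\xi^0+u^{\rm p})=O_1(\Sigma+aI)O_2^\top$. Hence, for a constant $c_1>0$,
\begin{equation}\label{eq:smin}
\sigma_{\min}(\mat(\xi))\ge a-c_1\rho_j.
\end{equation}
If $c_1\rho_j>a/2$, then \eqref{eq:exp} follows from $\norm{P'-P}\le1$. Assume $c_1\rho_j\le a/2$.

Let $\bar n=n(m+p)$ and $\varphi(q)=\det(I-qA_K)$. By \eqref{eq:N}, $\varphi(q)\cN(q)$ is a polynomial matrix of degree less than $\bar n$. For a unit vector $\vartheta=(\vartheta_0,\dots,\vartheta_{\nu-1})\in\cB_\nu$, define
\[
\vartheta(q)=\sum_{k=0}^{\nu-1}\vartheta_{\nu-1-k}^\top q^k,\qquad\kappa(q)=\vartheta(q)\varphi(q)\cN(q).
\]
Then $\deg\kappa<\ell$ and
\begin{equation}\label{eq:poly}
\varphi(q)\vartheta(q)\bar\delta=\kappa(q)\xi.
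\end{equation}
If $\kappa=0$, then $\vartheta(q)\cN(q)=0$, so $\vartheta$ is orthogonal to every length-$\nu$ window of every nominal trajectory from rest. By controllability these windows fill $\cB_\nu$, a contradiction. Compactness in $\vartheta$ and $K\in\mathcal K$ now gives $\norm\kappa\gtrsim1$ and $\norm\varphi\lesssim1$ for the coefficient vectors.

Let $\bar H=H_\nu(\bar\delta_{I_j})$. Evaluate \eqref{eq:poly} at the last instant of each length-$\ell$ segment of the block. The right side is the inner product of the reordered, zero-padded coefficients of $\kappa$ with one column of $\mat(\xi)$. The left side combines $\bar n+1$ entries of $\vartheta^\top\bar H$, whose windows lie in that segment because $\ell=\nu+\bar n$. Summing the squares over the segments gives
\[
\norm\varphi\,\norm{\vartheta^\top\bar H}\ge\norm\kappa\,\sigma_{\min}(\mat(\xi))\gtrsim a,
\]
where we used \eqref{eq:smin}. The columns of $\bar H$ lie in $\cB_\nu$. Hence its image equals $\cB_\nu$ and $\sigma^+(\bar H)\gtrsim a$. Since $\norm{H_\nu(b_{I_j})}\le\sqrt\nu\rho_j$, Lemma~1(a) proves \eqref{eq:exp}.

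\subsubsection*{Part 4 (Summation)}
The numbers $\rho_j$ do not depend on the random draws. Since $n\le M$, they satisfy $\sum_j\rho_j^2\le2\norm b^2$. Suppose that epoch $k+1$ starts by time $T$. By \eqref{eq:clip} and \eqref{eq:exp}, its expected contribution to $\sum_s\norm{\hat P_s-P}^2$ is at most a constant times
\[
\frac{MN_{k+1}}{a^2N_k}\sum_{j\text{ in epoch }k}\rho_j^2.
\]
Both schedules have $N_{k+1}\le2N_k$, and epoch $0$ contributes $\lesssim\varepsilon^2$. The last sum in \eqref{eq:master} therefore has expectation $\lesssim\bar g^2(\varepsilon^2+V_F/a^2)$.

Each experiment adds at most $m\ell a^2$ to $\norm{u^{\rm p}}^2$. At most $T+1$ experiments start under dense probing, and at most $1+\log_2(T+1)$ under sparse probing. Inserting these bounds into \eqref{eq:master} proves (ii) and (iii). \done

\subsection{Proof of Corollary 1}

By observability, the equilibrium state $x_t^{\rm s}$ is a fixed linear function of $\zeta_t$. Put $j_0=x_0-x_0^{\rm s}$ and $j_s=x_{s-1}^{\rm s}-x_s^{\rm s}$ for $s\ge1$. Extend $\tau(j_s)$ by zeros. Then
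\[
z'=\zeta+\sum_{s=0}^Tq^s\tau(j_s)
\]
is a trajectory from $x_0$, because each correction cancels one jump of $x^{\rm s}$. It satisfies $\norm{z'-\zeta}^2\lesssim\Xi$.

Summing the state equation along a loop shows that the sum of its samples is an equilibrium. Since $g_s^{\rm s}$ is orthogonal to all equilibria, $P$ annihilates the constant window $(g_s^{\rm s},\dots,g_s^{\rm s})$. Subtracting this window gives $\sum_s\norm{Pg^{\rm s}_{[s,s+\mu]}}^2\lesssim\Xi$.

Smoothness and Lemma~1(b), applied to $z'$, now give $\norm{z^*-\zeta}^2\lesssim\Xi$. Thus $\norm{(1-q^d)z^*}^2\lesssim\Xi$ and $\norm{g^*}^2\lesssim\Xi+\norm{g^{\rm s}}^2$. Theorem~2(i) gives the first claim, and $g^{\rm s}=0$ gives \eqref{eq:track}. \done

\subsection{Proof of Corollary 2}

(a) Let $d$ be a multiple of $T_0$ that meets the delay requirement. For an integer $N\ge2$, take nodes $t_1=1$ and $t_i=(i-1)N$, $2\le i\le k$. The Lagrange weights $\lambda_i=\prod_{j\ne i}t_j/(t_j-t_i)$ satisfy $\sum_i\lambda_i=1$ and $\sum_i\lambda_it_i^j=0$ for $1\le j<k$. Hence $1-\sum_i\lambda_ix^{t_i}$ vanishes to order at least $k$ at $x=1$.

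For $F=\sum_i\lambda_iq^{dt_i}$, the polynomial $1-F$ is therefore divisible by $(1-q^{T_0})^k$, which gives the inequality. As $N\to\infty$, $\lambda_1\to1$ and the other weights tend to zero. So $\norm F_1\le1+\eta$ for large $N$.

(b) Since $d\ge\mu$, controllability provides a $d$-periodic state and input trajectory of the disturbed system. Among all such trajectories, let $z^\circ$ minimize the cost over one period. Denote its initial state by $x_0^\circ$ and its periodic gradients by $g^\circ$.

The sum of all shifts of a loop by multiples of $d$ is an admissible periodic perturbation. Hence $Pg^\circ_{[s,s+\mu]}=0$ for every $s$. Apply Lemma~1(b) to $z^\circ+\tau(x_0-x_0^\circ)$. Only windows with $s<\mu$ or $s>T-\mu$ contribute, and each contribution is bounded independently of $T$. Thus $\norm{z^*-z^\circ}=O(1)$, so $V_F$ and $\bar g$ are $O(1)$. Theorem~2 completes the proof. \done

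\subsection{Proof of Theorem 3}

\subsubsection*{Part 1 (Upper Bounds)}
Take $F=q^{M+1}$ and $\gamma=1/2$, so that $V_F\lesssim V$. The exact data matrices have constant rank and depend continuously on $\theta\in[1/2,3/2]$. The same holds for $E^\top(I-\Pi)$, and we may take $\sigma=1$. The compactness arguments in the proof of Theorem~2 therefore give constants and a threshold that are uniform in $\theta$.

For $\cR_{\rm det}$, use the better of (i) and (ii), the latter with $a^2=G\sqrt{V/T}$. For $\cR_{\rm rand}$, use (iii) with $a^2=G\sqrt{V/\log T}$.

\subsubsection*{Part 2 (The Term $V$)}
Let $\theta=1$, $v=e=0$, and $L_t(z)=\frac12\norm{z-s_t(1,1)}^2$. The $s_t$ are independent and uniform on $\{\pm\sqrt{V/(8(T+1))}\}$. Then $z_t^*=s_t(1,1)$ and $\bar g=0$, so every realization is in the class. Every controller has
\[
\E\cR=\sum_t\E(u_t-s_t)^2\ge V/8.
\]

\subsubsection*{Part 3 (Deterministic Controllers)}
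From now on, put $h=G/3$ and $L_t(u,y)=\frac12(u+h)^2+\frac12(y-h)^2$. Direct minimization gives
\begin{equation}\label{eq:opt}
z_t^*=\frac{(\theta-1)h\,(1,\theta)+v_t(-\theta,1)}{1+\theta^2}.
\end{equation}
It follows that
\begin{equation}\label{eq:class}
\begin{aligned}
\norm{(1-q)z^*}^2&\le V/9+\norm{(1-q)v}^2,\\
\norm{g_t^*}&\le\sqrt2h+|v_t|.
\end{aligned}
\end{equation}
Define $\phi_t=u_t+h+\theta(y_t-h)=(1+\theta^2)(u_t-u_t^*)$. Then
\begin{equation}\label{eq:Rphi}
\cR=\frac{\norm\phi^2}{2(1+\theta^2)}\ge\frac{\norm\phi^2}7.
\end{equation}

Let $Q=\min\{\varepsilon^2h^2T,h\sqrt{VT}\}$. Let $u$ be the inputs that a deterministic controller produces for $\theta=1$ and $v=e=0$. Its regret on this instance is $\norm u^2$, so we may assume $\norm u^2\le Q/50$.

Consider the second instance
\[
\theta=1+\sqrt{Q/(h^2T)},\qquad v=0,\qquad e=(1-\theta)u.
\]
It belongs to the class by \eqref{eq:class} and $\norm e^2\le V/50$. It produces the same observations, and hence the same inputs. On this instance $\phi_t=(1+\theta^2)u_t-\sqrt{Q/T}$, so
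\[
\norm\phi\ge\sqrt Q-\tfrac{13}4\sqrt{Q/50}\ge\sqrt Q/2.
\]
Thus $\cR_{\rm det}\ge Q/50$. Together with Part~2, this proves the first lower bound.

\subsubsection*{Part 4 (Randomized Controllers)}
If $V\ge h^2\log T$, Part~2 suffices. Otherwise set
\[
\varrho^2=\frac V{16h^2\log T}<\frac1{16},\qquad\lambda_t=\frac\varrho{\sqrt{t+1}}.
\]
Let $\omega_{-1},\omega_0,\dots$ be independent with density $\psi(\omega)=\cos^2(\pi\omega/2)$ on $[-1,1]$. Extended by zero, $\psi$ is continuously differentiable, with $\int\psi'=0$ and $\int\psi'^2/\psi=\pi^2$. Take $e=0$, $v_{-1}=0$, and
\[
\theta=1+\varepsilon\omega_{-1},\qquad v_t=(1-\lambda_t)v_{t-1}+h\lambda_t\omega_t.
\]
By induction, $|v_t|\le h$ and $|v_t-v_{t-1}|\le2h\lambda_t$. Since $T\ge16$, we get $\norm{(1-q)v}^2\le8h^2\varrho^2\log T=V/2$. By \eqref{eq:class}, every realization belongs to the class.

After conditioning on the controller's random seed, it suffices to bound the average regret of a deterministic controller. We may assume that all $\Phi_t=\E\phi_t^2$ are finite.

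Put $D_k=u_k-(1-\lambda_k)u_{k-1}$, a function of $y_0,\dots,y_{k-1}$. The joint density of $(\theta,y_0,\dots,y_t)$ is proportional to
\[
\psi\Big(\frac{\theta-1}\varepsilon\Big)\prod_{k=0}^t\psi\Big(\frac{y_k-(1-\lambda_k)y_{k-1}-\theta D_k}{h\lambda_k}\Big).
\]
Its logarithmic derivative in $\theta$ is
\[
S_t=\frac1\varepsilon\frac{\psi'}\psi(\omega_{-1})-\sum_{k=0}^t\frac{D_k}{h\lambda_k}\frac{\psi'}\psi(\omega_k).
\]
The summands are square-integrable martingale differences, so
\[
\mathcal I_t:=\E S_t^2=\pi^2\Big(\varepsilon^{-2}+\sum_{k=0}^t\frac{\E D_k^2}{h^2\lambda_k^2}\Big)\ge1.
\]

Integration by parts in $\theta$, at fixed observations, gives $\E[\phi_tS_t]=h-\E y_t$. We have $y_t=y_t^*+\theta\phi_t/(1+\theta^2)$ and $\theta/(1+\theta^2)\le1/2$. Since $v_t$ is centered and independent of $\theta$, \eqref{eq:opt} gives $\E y_t^*\le h/4$. By the Cauchy--Schwarz inequality, $\sqrt{\Phi_t\mathcal I_t}\ge3h/4-\sqrt{\Phi_t}/2$. Hence
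\begin{equation}\label{eq:vt}
\Phi_t\ge h^2/(4\mathcal I_t).
\end{equation}

Next we bound the information by the regret. By \eqref{eq:opt}, $|u_0^*|\le\varepsilon h+h\lambda_0$ and
\[
|u_k^*-(1-\lambda_k)u_{k-1}^*|\le h\lambda_k,\qquad k\ge1.
\]
Together with $|u_k-u_k^*|\le|\phi_k|$, this yields
\[
\mathcal I_t\lesssim\varepsilon^{-2}+\frac{\varepsilon^2}{\varrho^2}+t+1+\frac1{h^2\varrho^2}\sum_{k=0}^t(k+1)\Phi_k.
\]
The hypotheses give $\varepsilon^{-2}\le\sqrt T$ and $\varepsilon^2/\varrho^2\le2\log T$. On $\mathcal T=\{t\le T:t+1\ge\sqrt T\}$, the first two terms are thus $\lesssim t+1$. Put $\Phi=\sum_{t=0}^T\Phi_t$. Using $\sum_{t\ge k}(t+1)^{-2}\le2/(k+1)$, we obtain
\[
\sum_{t\in\mathcal T}\frac{\mathcal I_t}{(t+1)^2}\lesssim\log T+\frac\Phi{h^2\varrho^2}.
\]
Finally, $\sum_{t\in\mathcal T}(t+1)^{-1}\gtrsim\log T$. The Cauchy--Schwarz inequality and \eqref{eq:vt} give
\begin{align*}
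(\log T)^2&\lesssim\sum_{t\in\mathcal T}\frac1{\mathcal I_t}\ \sum_{t\in\mathcal T}\frac{\mathcal I_t}{(t+1)^2}\\
&\lesssim\frac\Phi{h^2}\Big(\log T+\frac\Phi{h^2\varrho^2}\Big).
\end{align*}
Since $\varrho\le1$, this forces $\Phi\gtrsim h^2\varrho\log T=\frac h4\sqrt{V\log T}$. Together with \eqref{eq:Rphi} and Part~2, this proves the second lower bound. \done

\end{document}
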